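\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{\sc On the Exact Distribution of the MLEs under Generalized Progressive Hybrid Censoring with Competing Risks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Koley and Kundu (arXiv:1703.01044, 2017) considered two exponential competing risks under generalized progressive hybrid censoring. They expressed the conditional density of each maximum likelihood estimator as a signed mixture of shifted gamma densities. Formulas of this type are usually obtained by computing and inverting moment generating functions, or through B-splines. We give a short, self-contained proof that needs neither. Each way of stopping the experiment corresponds to a sign pattern of certain spacings. Two consecutive sign patterns together form a cone, and on that cone the likelihood is a constant multiple of a product of identical exponential densities. One change of variables and a telescoping sum then give the whole formula, including its normalizing constant. We also restore the binomial coefficients missing from the original statement and correct one of its denominators.
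\end{abstract}

\noindent {\sc Key Words and Phrases:} Competing risks; hybrid censoring; exact distribution; spacings; shifted gamma distribution; signed cone decomposition.

\noindent {\sc AMS Subject Classifications:} 62E15, 62N01, 62F10.

\section{\sc Introduction}

A unit on a life test is often exposed to several causes of failure. In the latent failure time model of Cox \cite{cox}, each cause has its own lifetime, and the experimenter records the smallest lifetime together with its cause. When the lifetimes are independent and exponential, the maximum likelihood estimator (MLE) of each mean is the total time on test divided by the number of failures from that cause. Exact confidence intervals require the distribution of this ratio, which depends on the censoring scheme.

The generalized progressive hybrid censoring scheme is due to Cho, Sun and Lee \cite{cho}. Fix integers $1\le k<m\le n$, a time $T>0$, and non-negative integers $R_1,\ldots,R_m$ with sum $n-m$. Put $n$ units on test, and withdraw $R_h$ randomly chosen survivors at the $h$-th failure time $Z_h$. The test ends at $\max\{Z_k,\min\{T,Z_m\}\}$, so at least $k$ failures are seen. The main theorem of Koley and Kundu \cite[Theorem 1]{KK} gives the exact conditional densities of the MLEs under this scheme for two exponential causes.

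Two methods are in common use for such results. The first, that of Chen and Bhattacharyya \cite{chen} and Childs et al.\ \cite{childs}, works with conditional moment generating functions, and it is the method of \cite{KK}. There, a joint density is derived for each of the three ways of stopping. Three generating functions are then evaluated by an iterated integral identity of Balakrishnan, Childs and Chandrasekar \cite{BCC}, and are inverted. Three more multiple integrals give the normalizing constant.

The second method, introduced by Cramer and Balakrishnan \cite{CB}, passes to spacings and uses the theorem of Curry and Schoenberg \cite{CS} that the volumes of parallel sections of a simplex form a B-spline. G\'orny and Cramer \cite{GC16} applied it to generalized progressive hybrid censoring with a single cause. The reduction of a complicated scheme to a few basic cases has been made systematic by G\'orny and Cramer \cite{GC18} and Cramer \cite{cramer}. This gives compact expressions, but the basic cases still rest on the volume formulas, and a further conversion leads from B-splines to gamma densities; see \cite{GC19}.

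In this paper we obtain the gamma densities directly, from one lemma which covers all three ways of stopping. We use no transforms, splines, divided differences, partial fractions or iterated integral identities. Apart from an affine change of variables, we need only two facts: the exponential distribution lacks memory, and a sum of independent, identically distributed exponential variables is gamma distributed.

Several ideas are borrowed. The use of spacings follows \cite{CB}. Separating the causes from the failure times by a binomial law is standard; see for example Kundu and Basu \cite{basu}. The alternating sum of cones in our lemma is, for a simplex, the decomposition of Varchenko \cite{varchenko} and Lawrence \cite{lawrence}, which Lawrence used to compute volumes; Beck, Haase and Sottile \cite{BHS} give an exposition. The instance we need is immediate, and we prove it. Our contribution is the observation that each cone carries exactly one shifted gamma term, and that a partial sum of the same kind handles the unbounded region where the test runs past $T$.

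Section 2 fixes the notation and the model. Section 3 states the theorem and compares it with the version printed in \cite{KK}, and Section 4 concludes. The complete proof is in the Appendix.

\section{\sc Notations, Model and MLEs}

\subsection{\sc Notations}

\begin{center}
\begin{tabular}{r p{0.72\textwidth}}
$\mathrm{Exp}(\theta)$: & exponential distribution with mean $\theta$.\\[3pt]
$\theta_1,\theta_2$: & mean lifetimes under Cause 1 and Cause 2.\\[3pt]
$\theta,\ p,\ q$: & $1/\theta=1/\theta_1+1/\theta_2$, \ $p=\theta/\theta_1$, \ $q=\theta/\theta_2=1-p$.\\[3pt]
$Z_h$: & time of the $h$-th failure, with $Z_0=0$ and $Z_{m+1}=\infty$.\\[3pt]
$Y_h$: & the spacing $Z_h-Z_{h-1}$.\\[3pt]
$\delta_h$: & $1$ if the $h$-th failure is due to Cause 1, and $0$ otherwise.\\[3pt]
$\gamma_h$: & $\sum_{u=h}^m(1+R_u)$, the number of units on test between $Z_{h-1}$ and $Z_h$; thus $n=\gamma_1>\cdots>\gamma_m>\gamma_{m+1}=0$.\\[3pt]
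$T^*$: & the stopping time $\max\{Z_k,\min\{T,Z_m\}\}$.\\[3pt]
$J$: & number of failures in $[0,T^*]$.\\[3pt]
$D_1,\ D_2$: & $D_1=\delta_1+\cdots+\delta_J$, \ $D_2=J-D_1$.\\[3pt]
$f_G(x;a,b,c)$: & shifted gamma density, equal to $c^b(x-a)^{b-1}e^{-c(x-a)}/\Gamma(b)$ for $x>a$ and to $0$ otherwise.\\[3pt]
$F_G(x;a,b,c)$: & the corresponding distribution function.
\end{tabular}
\end{center}

\subsection{\sc Model and MLEs}

Each unit has two latent lifetimes, with laws $\mathrm{Exp}(\theta_1)$ and $\mathrm{Exp}(\theta_2)$, and all $2n$ lifetimes are independent. We imagine that the progressive test always continues to its $m$-th failure, while only the part up to $T^*$ is recorded. This leaves the data unchanged and defines $Z_h$ and $\delta_h$ for every $h\le m$.

The total time on test is
\begin{equation}\label{W}
W=\sum_{h=1}^J(1+R_h)Z_h+\gamma_{J+1}T^*=\sum_{h=1}^J\gamma_hY_h+\gamma_{J+1}(T^*-Z_J).
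\end{equation}
The first expression adds up this time unit by unit, and the second interval by interval. The likelihood is proportional to $\theta_1^{-D_1}\theta_2^{-D_2}e^{-W/\theta}$. Hence the MLEs are
\[
\widehat\theta_1=\frac{W}{D_1}\quad\text{if } D_1>0,\qquad \widehat\theta_2=\frac{W}{D_2}\quad\text{if } D_2>0.
\]

\section{\sc Main Result: Conditional Distributions of the MLEs}

For $k\le j\le m$, define
\begin{align*}
a_{j,r}&=\frac{(-1)^{j+1-r}\,\gamma_1\cdots\gamma_j\;e^{-T\gamma_r/\theta}}{\prod_{h=1,\,h\ne r}^{j+1}|\gamma_h-\gamma_r|}, && 1\le r\le j+1,\\[4pt]
b_r&=\frac{(-1)^{k-r}\,\gamma_1\cdots\gamma_k\;e^{-T\gamma_r/\theta}}{\gamma_r\prod_{h=1,\,h\ne r}^{k}|\gamma_h-\gamma_r|}, && 1\le r\le k.
\end{align*}

\begin{theorem}\label{main}
Given $D_1>0$, the estimator $\widehat\theta_1$ has the density
\begin{align}
f_{\widehat\theta_1|D_1>0}(x)=\frac{1}{1-P(D_1=0)}\Bigg[&\sum_{j=k}^{m}\sum_{i=1}^{j}\binom{j}{i}p^iq^{j-i}\sum_{r=1}^{j+1}a_{j,r}\,f_G\Big(x;\frac{T\gamma_r}{i},j,\frac{i}{\theta}\Big)\nonumber\\
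&+\sum_{i=1}^{k}\binom{k}{i}p^iq^{k-i}\sum_{r=1}^{k}b_r\,f_G\Big(x;\frac{T\gamma_r}{i},k,\frac{i}{\theta}\Big)\Bigg],\label{pdf}
\end{align}
where
\begin{equation}\label{zero}
P(D_1=0)=\sum_{j=k}^{m}q^j\sum_{r=1}^{j+1}a_{j,r}+q^k\sum_{r=1}^{k}b_r .
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\noindent By symmetry, interchanging $p$ and $q$ gives the density of $\widehat\theta_2$ given $D_2>0$.

\noindent {\bf Comment 1:} To recover the notation of \cite[Theorem 1]{KK}, note that $p^iq^{j-i}=\theta_1^{-i}\theta_2^{-(j-i)}\theta^{j}$ and $q=\theta_1/(\theta_1+\theta_2)$, and reverse the order of the inner sums:
\begin{align*}
a_{j,\,j+1-v}&=\frac{(-1)^v\,\gamma_1\cdots\gamma_j\;e^{-T\gamma_{j+1-v}/\theta}}{\prod_{h=1}^{v}(\gamma_{j+1-v}-\gamma_{j+1-v+h})\,\prod_{h=1}^{j-v}(\gamma_h-\gamma_{j+1-v})},\\[4pt]
b_{k-v}&=\frac{(-1)^v\,\gamma_1\cdots\gamma_k\;e^{-T\gamma_{k-v}/\theta}}{\gamma_{k-v}\prod_{h=1}^{v}(\gamma_{k-v}-\gamma_{k-v+h})\,\prod_{h=1}^{k-1-v}(\gamma_h-\gamma_{k-v})}.
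\end{align*}
Each formula in that theorem has three blocks. They correspond, in order, to our terms with $j<m$, our terms with $b_r$, and our terms with $j=m$ (recall that $\gamma_{m+1}=0$).

\noindent {\bf Comment 2:} Theorem \ref{main} differs from the statement in the arXiv version of \cite{KK} by two corrections. The example $n=3$, $m=2$, $k=1$, $(R_1,R_2)=(1,0)$, $\theta_1=\theta_2$ shows that both are necessary.

(i) The printed density omits the binomial coefficients, which count the ways of assigning $i$ of the failures to Cause 1. In the example, let $T\to\infty$. Then $P(J=2)\to1$ and $P(D_1>0)\to3/4$. Without the binomial coefficients, the integral of the bracket in (\ref{pdf}) would tend to $pq+p^2=1/2$.

(ii) In the first block of the printed $P(D_1=0)$, the sum should end at $j=m-1$, as it does in the appendix of \cite{KK}, and the factor $\gamma_{j-u+1}-u$ in the denominator should be $\gamma_{j+1}$. These two factors agree when $R_1=\cdots=R_{m-1}=0$. In the example, however, the printed factor gives $\frac32e^{-T/\theta}-\frac34e^{-3T/\theta}$ for $P(Z_1<T<Z_2)$, and this does not tend to $0$ as $T\to0$.

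\section{\sc Conclusion}

We have proved the theorem of Koley and Kundu, in corrected form, for all parameter values and all censoring plans. The proof also explains the shape of the formula. Each shifted gamma term comes from one cone. The shift $T\gamma_r$ is the total time on test at the apex of the cone, the denominator is a Jacobian, and the sign comes from a telescoping sum. Since all causes other than the one of interest can be merged into a single exponential cause, the result holds for any finite number of independent exponential risks.

\section*{Appendix: Proof of the Main Theorem}

We begin by separating the causes from the failure times. Condition on the history of the test up to time $Z_{h-1}$, including the withdrawals made then. By lack of memory, the residual latent lifetimes of the $\gamma_h$ remaining units are independent and have their original laws. Therefore
\[
P(Y_h\in dy,\ \delta_h=1\mid\text{history})=\frac{\gamma_h}{\theta_1}\,e^{-\gamma_hy/\theta}\,dy=p\cdot\frac{\gamma_h}{\theta}\,e^{-\gamma_hy/\theta}\,dy,\qquad y>0,
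\]
and likewise for $\delta_h=0$, with $\theta_2$ and $q$ in place of $\theta_1$ and $p$. So $Y_1,\ldots,Y_m,\delta_1,\ldots,\delta_m$ are independent, with $Y_h\sim\mathrm{Exp}(\theta/\gamma_h)$ and $P(\delta_h=1)=p$. The spacings determine $J$ and $W$, and given the spacings, $D_1$ is binomial with parameters $J$ and $p$.

Up to a null set, the sample space is partitioned by the events
\[
A_j=\{Z_j<T<Z_{j+1}\}\quad(k\le j\le m),\qquad B=\{T<Z_k\}.
\]
We have $J=j$ on $A_j$ and $J=k$ on $B$. Hence
\begin{align}
P(\widehat\theta_1\le x,\ D_1>0)&=\sum_{j=k}^m\sum_{i=1}^j\binom{j}{i}p^iq^{j-i}\,P(W\le ix,\ A_j)\nonumber\\
&\qquad+\sum_{i=1}^k\binom{k}{i}p^iq^{k-i}\,P(W\le ix,\ B),\label{mix}\\
P(D_1=0)&=\sum_{j=k}^mq^jP(A_j)+q^kP(B).\label{mix0}
\end{align}
One lemma gives all the probabilities on the right.

\begin{lemma}\label{cone}
Let $j\ge1$ and $c_1>\cdots>c_{j+1}$. For $y=(y_1,\ldots,y_j)\in\mathbb{R}^j$, put
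\[
y_{j+1}=T-y_1-\cdots-y_j,\qquad w(y)=c_1y_1+\cdots+c_{j+1}y_{j+1}.
\]
With $h$ ranging over $1,\ldots,j+1$, let
\[
E_s=\{y\in\mathbb{R}^j:\ y_h>0\text{ for }h\le s,\ \ y_h<0\text{ for }h>s\},\qquad 0\le s\le j+1.
\]
Then, for every real $t$,
\[
\int_{E_s\cap\{w\le t\}}\theta^{-j}e^{-w(y)/\theta}\,dy=\sum_{r=1}^{s}\frac{(-1)^{s-r}\,e^{-Tc_r/\theta}}{\prod_{h\ne r}|c_h-c_r|}\;F_G\Big(t;Tc_r,j,\frac1\theta\Big).
\]
\end{lemma}

\noindent {\sc Proof of Lemma \ref{cone}:} Call the integral $I_s$. Since $y_1+\cdots+y_{j+1}=T>0$, the set $E_0$ is empty and $I_0=0$. Fix $r\in\{1,\ldots,j+1\}$ and put
\[
u_h=(c_h-c_r)\,y_h\quad(h\ne r),\qquad\text{so that}\qquad w(y)=Tc_r+\sum_{h\ne r}u_h .
\]
The map $y\mapsto(y_h)_{h\ne r}$ either is the identity or replaces $y_r$ by $T-y_1-\cdots-y_j$, so its determinant is $\pm1$. Thus $y\mapsto u$ is an affine bijection of $\mathbb{R}^j$, and $du=\prod_{h\ne r}|c_h-c_r|\,dy$.

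Because the $c_h$ decrease, all the $u_h$ are positive exactly when $y_h>0$ for $h<r$ and $y_h<0$ for $h>r$. Apart from the null set $\{y_r=0\}$, the sign of $y_r$ splits this cone into $E_{r-1}$ and $E_r$. Therefore
\begin{align*}
I_{r-1}+I_r&=\frac{e^{-Tc_r/\theta}}{\prod_{h\ne r}|c_h-c_r|}\int_{(0,\infty)^j}\mathbf{1}\Big\{Tc_r+\sum_{h\ne r}u_h\le t\Big\}\prod_{h\ne r}\frac{e^{-u_h/\theta}}{\theta}\;du\\
&=\frac{e^{-Tc_r/\theta}}{\prod_{h\ne r}|c_h-c_r|}\;F_G\Big(t;Tc_r,j,\frac1\theta\Big),
\end{align*}
since a sum of $j$ independent $\mathrm{Exp}(\theta)$ variables is gamma with shape $j$ and rate $1/\theta$. In particular, all the $I_r$ are finite. Multiply by $(-1)^{s-r}$ and sum over $r=1,\ldots,s$. The left side telescopes to $I_s$. \qed

\noindent {\sc Proof of Theorem \ref{main}:} Given $(Y_1,\ldots,Y_j)=y\in(0,\infty)^j$, the event $A_j$ occurs exactly when $y_{j+1}>0$ and $Y_{j+1}>y_{j+1}$. The first condition says that $y\in E_{j+1}$. The second then has probability $e^{-\gamma_{j+1}y_{j+1}/\theta}$; this also holds for $j=m$, where $Y_{m+1}=\infty$ and $\gamma_{m+1}=0$. By (\ref{W}), on $A_j$ we have $W=w(y)$ with $c=(\gamma_1,\ldots,\gamma_{j+1})$. Multiplying by the density $\prod_{h\le j}(\gamma_h/\theta)e^{-\gamma_hy_h/\theta}$ of the spacings and using Lemma \ref{cone} with $s=j+1$, we get
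\begin{equation}\label{A}
P(W\le t,\ A_j)=\gamma_1\cdots\gamma_j\int_{E_{j+1}\cap\{w\le t\}}\theta^{-j}e^{-w(y)/\theta}\,dy=\sum_{r=1}^{j+1}a_{j,r}\,F_G\Big(t;T\gamma_r,j,\frac1\theta\Big).
\end{equation}

For $B$, take $j=k$ and $y=(Y_1,\ldots,Y_k)$. The event $B$ says that $y_{k+1}<0$, that is, $y\in E_k$. By (\ref{W}), on $B$ we have $W=w(y)$ with $c=(\gamma_1,\ldots,\gamma_k,0)$. Lemma \ref{cone} with $s=k$ gives
\begin{equation}\label{B}
P(W\le t,\ B)=\gamma_1\cdots\gamma_k\int_{E_{k}\cap\{w\le t\}}\theta^{-k}e^{-w(y)/\theta}\,dy=\sum_{r=1}^{k}b_r\,F_G\Big(t;T\gamma_r,k,\frac1\theta\Big).
\end{equation}

Letting $t\to\infty$ in (\ref{A}) and (\ref{B}) turns (\ref{mix0}) into (\ref{zero}). Finally, substitute (\ref{A}) and (\ref{B}) with $t=ix$ into (\ref{mix}). Since $F_G(ix;T\gamma_r,j,1/\theta)=F_G(x;T\gamma_r/i,j,i/\theta)$, division by $P(D_1>0)$ gives (\ref{pdf}). \qed

\end{document}
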